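# Spanning Trees and Arborescences with Many $k$-max Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study spanning tree and arborescence problems with a nonnegative sum objective and a growing number $p$ of $k$-max objectives. Their threshold subproblems are special cases of problems with nonnegative budget constraints. For $p$ such constraints we give randomized algorithms with running time $2^{O(p/\varepsilon^3)}$ times a fixed polynomial. They exceed the budgets by a factor of at most $1+\varepsilon$ for spanning trees and $2+\varepsilon$ for arborescences. Logarithmically many objectives can therefore be approximated in polynomial time. As a consequence, we obtain a randomized polynomial time $(2+\varepsilon)$-approximation of the minimum arborescence under every monotone symmetric norm of nonnegative arc costs, where the best published factor we know of is logarithmic. For general matroid intersection in the oracle model, we show that no constant factor below $2$ is attainable for such norms with polynomially many queries.

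*Keywords:* multiple objective, $k$-max, spanning tree, arborescence, symmetric norm

## 1. Introduction

A $k$-max objective rates a solution by its $k$-th most expensive element, so it is a bottleneck objective that tolerates $k-1$ outliers. Gorski, Klamroth and Ruzika [1] reduced problems with one sum objective and $p$ such objectives to problems with $p$ counting constraints. They solved the case of spanning trees with $p=1$ and asked for further tractable classes. Large values of $p$ arise naturally, since controlling the whole sorted cost vector of a solution takes an unbounded number of order statistics. This article treats that regime.

Let $\mathcal E$ be a ground set of $n$ elements and let $\mathcal X\subseteq 2^{\mathcal E}$ be the feasible set. Given a sum objective $f$ with nonnegative integer coefficients, cost functions $a^i\colon\mathcal E\to\mathbb Z$, ranks $k_i$ and thresholds $\tau_i$, the *threshold problem* is

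$$\min\Big\{f(S): S\in\mathcal X,\ \ k_i\text{-}\max_{e\in S}a^i(e)\le \tau_i,\ \ i=1,\dots,p\Big\}.\tag{T}$$

We let the $k$-max of fewer than $k$ numbers be $-\infty$. As observed in [1, Theorem 3.7], constraint $i$ says that at most $k_i-1$ elements of $S$ satisfy $a^i(e)>\tau_i$.

We treat the more general *budget problem*. Given $c=(c^1,\dots,c^p)\colon\mathcal E\to\mathbb Q^p_{\ge0}$,

$$\text{find } S\in\mathcal X \text{ with } c(S):=\sum_{e\in S}c(e)\le 1.\tag{B}$$

Vector inequalities are componentwise, and scalars in them stand for constant vectors. Positive budgets are scaled to $1$, and zero budgets are enforced by deleting elements.

An algorithm *solves* (B) *within* $\alpha$ if every set it returns belongs to $\mathcal X$ and satisfies $c(S)\le\alpha$, and if it returns a set with probability at least $1/2$ whenever (B) is feasible. Throughout, $0<\varepsilon\le1/2$, and poly denotes a polynomial in the input length whose degree is independent of $p$ and $\varepsilon$. Our results are the following.

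- For spanning trees, (B) can be solved within $1+\varepsilon$ in time $2^{O(p/\varepsilon^3)}\,\mathrm{poly}$ (Theorem 3.5). This is a polynomial time approximation scheme for $p=O(\log n)$.
- For arborescences, (B) can be solved within $2+\varepsilon$ in time $2^{O(p/\varepsilon^2)}\,\mathrm{poly}$ (Theorem 3.8).
- For (T), the same factors apply to $f$ and to the numbers of outliers, while the thresholds are unchanged (Corollary 3.9).
- For nonnegative costs and fixed $\varepsilon$, every monotone symmetric norm can be minimized over arborescences within $2+\varepsilon$ in randomized polynomial time (Theorem 3.10).
- For matroids given by an independence oracle, solving (B) within a factor below $2$ takes $2^{\Omega(p\log p)}$ queries. For common bases of two such matroids, minimizing a symmetric norm within a constant factor below $2$ takes superpolynomially many queries (Theorem 3.11).

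Section 2 reviews related work. Section 3 develops the algorithms, their consequences and their limits, and Section 4 lists what remains open.

## 2. Literature Review

A single counting constraint on a matroid can be handled exactly by the method of Gabow and Tarjan [2], which is used in [1]. Eisenbrand, Rohwedder and Węgrzycki [3] find a base satisfying $p$ equations with binary coefficients. Their running time is $2^{O(p^2\log p)}\,\mathrm{poly}$ for linear matroids and doubly exponential in $p$ in general. Their result is exact, but it requires small coefficients, and its proximity bounds fail for matroid intersection.

For arbitrary nonnegative costs, Papadimitriou and Yannakakis [4] turn pseudopolynomial exact algorithms into approximation schemes. With the algorithm of Barahona and Pulleyblank [5], this solves (B) within $1+\varepsilon$ for trees and arborescences in time $(n/\varepsilon)^{O(p)}\,\mathrm{poly}$. The linear programming schemes of Grandoni, Ravi, Singh and Zenklusen [6] also have $p$ in the exponent of $n$. For unrestricted $p$, the min-max spanning tree problem is hard to approximate within any constant factor; see Kasperski and Zieliński [7].

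Minimization of arbitrary monotone symmetric norms was introduced by Chakrabarty and Swamy [8]. Chen, Li, Rabani and Zhang [9] showed that, up to constant factors, it is equivalent to a problem with logarithmically many budgets. They deduced an $O(\log n)$-approximation whenever the sum problem is polynomially solvable, and we know of no better published bound for arborescences. For $s$–$t$ paths they obtained the factor $O(\log\log n)$. Paths are a special case of arborescences, as one sees by adding arcs of cost zero from $t$ to all other nodes.

Several of our ingredients are adapted from earlier work:

- Lemma 3.2 is a weighted form of the rounding of Király, Lau and Singh [10].
- Lemma 3.3 uses Maurey's sampling argument [11] and the general idea of replacing a dynamic program by a small convex program (see, e.g., [12]).
- Lemma 3.6 cuts alternating paths, a device familiar from budgeted matching [6], and Lemma 3.7 is modelled on Edmonds' branching algorithm [13].
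- The enumeration in Theorem 3.10 follows [8, 9].
- The first part of Theorem 3.11 is the hidden base argument known from matroid parity [14] and from the intersection of three matroids [15].

The main structural steps are Lemmas 3.4 and 3.7. They reduce the two problems to dynamic programs over the subsets of $O(p)$ components, for fixed $\varepsilon$.

## 3. The Algorithms

Both algorithms first build a forest with few components by linear programming. They then connect the components by finding a path in an auxiliary acyclic network. We begin with the tools common to both.

For a matroid $M$ with rank function $r$, let $P(M)$ be its base polytope and $P_{\le}(M)$ its independent set polytope. For $x\in\mathbb R^{\mathcal E}$ we write $c(x)=\sum_e x_ec(e)$ and $|x|=\sum_e x_e$. The vector $x|_A$ agrees with $x$ on $A$ and is zero elsewhere. Optimal vertices of the linear programs below, and their tight sets, can be computed in polynomial time [16].

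**Lemma 3.1** *Let $x\in P(M)$, $O=\{e:x_e=1\}$ and $F=\{e:0<x_e<1\}$. Then $F$ has a partition into blocks such that:*

1. *the sum of $x$ over each block is a positive integer;*
2. *if $z$ is supported on $F$ and sums to zero on each block, then $x\pm\eta z\in P(M)$ for all small $\eta>0$;*
3. *adding to $O$ at most one element from each block gives an independent set.*

*Proof.* Pass to the minor $(M/O)|F$, whose base polytope contains $x|_F$. Take a maximal chain $\emptyset=X_0\subset\dots\subset X_h=F$ of tight sets, that is, sets with $x(X)=r(X)$. The blocks are the differences $X_j\setminus X_{j-1}$, which gives 1. By uncrossing, the incidence vectors of the chain span those of all tight sets [17, Chapter 5], which gives 2. For $e\in X_j\setminus X_{j-1}$ we have $r(X_{j-1}+e)\ge x(X_{j-1})+x_e>r(X_{j-1})$. So $e$ is not spanned by the earlier blocks, which gives 3. □

**Lemma 3.2** *Let $x^0\in P(M)$ be supported on elements with $\|c(e)\|_1\le\varepsilon$. Then a base $B$ with $c(B)\le c(x^0)+\varepsilon$ can be found in polynomial time.*

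*Proof.* Restrict $M$ to the support of $x^0$ and start with $K=\{1,\dots,p\}$. Compute a vertex $x$ of $P(M)$ intersected with the constraints $c^i(x)\le c^i(x^0)$, $i\in K$. Fix its integral coordinates for all later iterations.

Suppose that its fractional set $F$ is nonempty and has $h$ blocks. By Lemma 3.1, $h\le x(F)$ and $|F|\le h+|K|$. Thus $K\ne\emptyset$ and

$$\sum_{i\in K}\sum_{e\in F}(1-x_e)c^i(e)\le\varepsilon\big(|F|-x(F)\big)\le\varepsilon|K|.$$

So some $i\in K$ has $\sum_{e\in F}(1-x_e)c^i(e)\le\varepsilon$. Even taking all of $F$ would exceed constraint $i$ by at most $\varepsilon$. Remove $i$ from $K$ and repeat. After at most $p$ removals the vertex is integral. □

The next lemma handles the auxiliary network. A dynamic program with $(2/\varepsilon)^{O(p)}$ cost states per node would incur a rounding error at every arc. We instead keep a fine state space implicitly, and describe flows in it by few parameters.

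**Lemma 3.3** *For the $s$–$t$ paths of an acyclic digraph, (B) can be solved within $1+\varepsilon$ in time $(2/\varepsilon)^{O(p)}\,\mathrm{poly}$.*

*Proof.* Let $m$ be the number of nodes. Delete all arcs with some cost above $1$. Put $H=\lceil 3m/\varepsilon\rceil$ and $\tilde c(a)=\lfloor Hc(a)\rfloor$, and let

$$Q=\{0,\dots,m-1\}^p,\qquad W=\{0,\dots,H+m-1\}^p,\qquad R=|W|/|Q|\le(5/\varepsilon)^p.$$

For $\gamma,y\in\mathbb Z^p$, let $u_\gamma$ be the uniform distribution on $\gamma+Q$, and let $\rho_y$ be the average of $u_\gamma$ over $\gamma\in y+Q$. Draw $N=\lceil 64m^22^pR^2\rceil$ independent uniform points $\gamma_1,\dots,\gamma_N\in W$.

*The convex program.* For each arc $a$, let $\varphi_a$ be a nonnegative combination of $u_{\gamma_1},\dots,u_{\gamma_N}$ with unknown coefficients. Let $\psi$ be one more such combination. For a node $v$ and $z\in\mathbb Z^p$ define

$$\mathrm{in}_v(z)=[v=s]\,\rho_0(z)+\sum_{a\text{ entering }v}\varphi_a\big(z-\tilde c(a)\big),$$

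$$\mathrm{out}_v(z)=[v=t]\,\psi(z)+\sum_{a\text{ leaving }v}\varphi_a(z).$$

We minimize $\Phi=\sum_v\|\mathrm{in}_v-\mathrm{out}_v\|_2^2$ over the coefficients. The required inner products factor into $p$ one-dimensional sums of $O(H)$ terms each. Hence this convex quadratic program can be written down, and solved exactly [18], within the stated time. Note that $\mathrm{in}$ and $\mathrm{out}$ are supported on a fixed set of at most $U=m2^p|W|$ pairs $(v,z)$.

*A feasible path makes $\Phi$ small.* For $y\in\{0,\dots,H\}^p$ put

$$\hat\rho_y=\frac RN\sum_{j:\ \gamma_j\in y+Q}u_{\gamma_j}.$$

This is an average of $N$ independent unbiased estimators of $\rho_y$, each with second moment $R/|Q|$. Therefore $\mathbb E\|\hat\rho_y-\rho_y\|_2^2\le R/(N|Q|)$.

Let $P^\star$ be a path with $c(P^\star)\le1$, and let $y_v$ be the $\tilde c$-cost of its initial segment up to $v$. Choose $\varphi_a=\hat\rho_{y_v}$ for the arcs $a=(v,w)$ of $P^\star$, choose $\varphi_a=0$ for all other arcs, and let $\psi=\hat\rho_{y_t}$. The translate of $\rho_{y_v}$ by $\tilde c(a)$ is exactly $\rho_{y_w}$. So at each node of $P^\star$ the imbalance is a difference of at most two sampling errors, and at all other nodes it is zero. Thus

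$$\mathbb E\,\Phi\le\frac{4mR}{N|Q|}\le\frac1{16U}.$$

With probability at least $3/4$ the minimum of $\Phi$ is at most $1/(4U)$. The Cauchy–Schwarz inequality then gives $\sum_{v,z}|\mathrm{in}_v(z)-\mathrm{out}_v(z)|\le1/2$ for the minimizer.

*Extracting a path.* Start a random walk at $(s,z)$, where $z$ is drawn from $\rho_0$. At $(v,z)$ let $\mu=\max\{\mathrm{in}_v(z),\mathrm{out}_v(z)\}$, and proceed as follows:

- for each arc $a=(v,w)$, move to $(w,z+\tilde c(a))$ with probability $\varphi_a(z)/\mu$;
- if $v=t$, stop successfully with probability $\psi(z)/\mu$;
- fail with the remaining probability.

By induction in topological order, $(v,z)$ is visited with probability at most $\mathrm{in}_v(z)$. The walk therefore fails with probability at most $\sum_{v,z}(\mathrm{in}_v(z)-\mathrm{out}_v(z))^+\le1/2$.

A successful walk follows an $s$–$t$ path $P$. It starts at some $z\ge0$ and ends in the support of $\psi$, so $\tilde c(P)\le H+2m$. Hence $c(P)\le(H+3m)/H\le1+\varepsilon$. One run succeeds with probability at least $3/8$, and two independent runs suffice. □

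### 3.1. Spanning Tree Problems

It is easy to find a forest with few components that nearly respects the budgets. Completing it with edges of an unknown feasible tree, however, pays for those edges a second time. We remove this loss by averaging over $1/\varepsilon$ rounds, in each of which the budget is reduced by the completion cost of the preceding round. This step works for any matroid.

Let $M$ have rank $r_0$, and assume that $J=1/\varepsilon$ is an integer. Call $e$ *small* if $\|c(e)\|_1\le\varepsilon$. For each $b\in\mathcal G:=\{0,\varepsilon,2\varepsilon,\dots,1\}^p$, fix a vector $x(b)$ that maximizes $|x|$ among all $x\in P_\le(M)$ which are supported on small elements and satisfy $c(x)\le b$.

---

**Algorithm 1** Partial solutions for a matroid

**Input:** A matroid $M$, costs $c$, and $\varepsilon=1/J$.
**Output:** A list $\mathcal L$ of independent sets.

For every sequence $(b_1,\dots,b_J)\in\mathcal G^J$:

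1. Set $\bar x=\frac1J\sum_jx(b_j)$.
2. Compute a maximal $y\in P_\le(M)$ with $y\le(1+\varepsilon)\bar x$.
3. Let $A$ be the union of all sets $X$ with $y(X)=r(X)$.
4. Round $y|_A$ to a base $I$ of $M|A$ by Lemma 3.2.
5. Add $I$ to $\mathcal L$ if $r_0-|I|\le2p/\varepsilon^3$.

---

Tight sets are closed under union. Hence $y|_A\in P(M|A)$, and Step 4 is well defined. The running time is $(J+1)^{pJ}\,\mathrm{poly}(J)\,\mathrm{poly}$.

**Lemma 3.4** *If $M$ has a base $B^\star$ with $c(B^\star)\le1$, then some $I\in\mathcal L$ is contained in a base $B$ with $c(B)\le1+5\varepsilon$.*

*Proof.* Write $B^\star=S\cup L$, where $S$ consists of the small elements of $B^\star$ and $L$ of the others. Then $d:=|L|\le p/\varepsilon$.

*Choice of the sequence.* Starting from $q_0=0$, we construct $b_j\in\mathcal G$ and vectors $q_j$ with $0\le q_j\le\mathbf 1_S$ and $|q_j|\le jd$.

Let $b_j$ be $c(\mathbf 1_S-q_{j-1})$ rounded up to $\mathcal G$, and put $x_j=x(b_j)$. The vector $\mathbf 1_S-q_{j-1}$ is feasible for the program defining $x(b_j)$, so

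$$|x_j|\ge r_0-jd.$$

Write $x_j$ as a convex combination of independent sets $F$, all of which consist of small elements. For each $F$ choose $Q(F)\subseteq S$ such that $F\cup L\cup Q(F)$ spans $M$ and $|Q(F)|\le r_0-|F|$. Let $q_j$ be the same convex combination of the sets $Q(F)$. Then $|q_j|\le r_0-|x_j|\le jd$, as required.

Let $\bar q=\frac1J\sum_{j=1}^Jq_j$. We have $c(x_j)+c(q_j)\le c(S)+\varepsilon+c(q_j)-c(q_{j-1})$. The last two terms telescope, and $c(q_J)\le1$. Therefore

$$c(\bar x)+c(\bar q)+c(L)\le1+2\varepsilon.\tag{1}$$

Consider the iteration of Algorithm 1 for this sequence.

*The set $I$ is listed.* By maximality, $y$ equals $(1+\varepsilon)\bar x$ outside $A$. Put $g=r_0-r(A)=r_0-|I|$. From $|y|\le r_0$, $\bar x(A)\le r(A)$ and $|\bar x|\ge r_0-Jd$ we get

$$g\ge y(\mathcal E\setminus A)=(1+\varepsilon)\,\bar x(\mathcal E\setminus A)\ge(1+\varepsilon)(g-Jd).$$

Thus $g\le(1+\varepsilon)Jd/\varepsilon\le2p/\varepsilon^3$.

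*The set $I$ has a cheap completion.* Since $c(\bar x)\le1$, Step 4 gives

$$c(I)\le c(\bar x|_A)+2\varepsilon.\tag{2}$$

Let $L'$ be a maximal subset of $L\setminus A$ that is independent in $M/A$, and let $M'=M/(A\cup L')$. The set $A\cup L'$ spans $L$. So for each of the sets $F$ above, $(F\cup Q(F))\setminus A$ contains a base of $M'$.

Averaging these bases gives a point of $P(M')$ that is at most $\bar x|_{\mathcal E\setminus A}+\bar q$. It is supported on small elements. By Lemma 3.2, $M'$ has a base $B'$ with

$$c(B')\le c(\bar x|_{\mathcal E\setminus A})+c(\bar q)+\varepsilon.\tag{3}$$

Now $B=I\cup L'\cup B'$ is a base of $M$, and (1)–(3) give $c(B)\le1+5\varepsilon$. □

**Theorem 3.5** *For the spanning trees of a graph, (B) can be solved within $1+\varepsilon$ in time $2^{O(p/\varepsilon^3)}\,\mathrm{poly}$.*

*Proof.* Apply Algorithm 1 to the graphic matroid. A forest $I\in\mathcal L$ has components $V_0,\dots,V_g$ with $g\le2p/\varepsilon^3$. For $X\subseteq\{1,\dots,g\}$ write $V(X)=V_0\cup\bigcup_{j\in X}V_j$.

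Build an acyclic network whose nodes are the sets $X$ and a source. An arc of cost $c(I)$ leads from the source to $\emptyset$. For each $i\notin X$ and each edge $e$ between $V(X)$ and $V_i$, add an arc of cost $c(e)$ from $X$ to $X\cup\{i\}$. Every path from the source to $\{1,\dots,g\}$ gives a spanning tree that contains $I$ and has the same cost. Every spanning tree containing $I$ arises in this way.

For each $I\in\mathcal L$, divide the costs by $1+5\varepsilon$ and apply Lemma 3.3. By Lemma 3.4, this solves (B) within $(1+5\varepsilon)(1+\varepsilon)$. Rescaling $\varepsilon$ completes the proof. □

The linear dependence of the exponent on $p$ is optimal under the randomized exponential time hypothesis. That hypothesis excludes a $2^{o(m)}$ algorithm for 3-colouring a graph with $m$ edges [19]. Represent each vertex by three parallel edges, one per colour, and join these bundles in series. Impose a budget of one for each pair of an original edge and a colour. Then $p=3m$, and the spanning trees with all loads below $2$ are exactly the proper colourings.

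### 3.2. Arborescence Problems

Let $(V,\mathcal E)$ be a digraph with a root $s$ that has no entering arcs. Its spanning arborescences are the common bases of a graphic matroid and a partition matroid. The common independent sets are the branchings.

**Lemma 3.6** *Suppose that two matroids of rank $r_0$ have a common base of cost at most $1$. Then a common independent set $I$ with $c(I)\le1+3\varepsilon$ and $|I|\ge r_0-7p/\varepsilon^2$ can be found in polynomial time.*

*Proof.* Let $x$ be a vertex of $\{x\in P(M_1)\cap P(M_2):c(x)\le1\}$, with fractional set $F$. Lemma 3.1 gives two partitions of $F$, into $h_1$ and $h_2$ blocks. Each block has at least two elements.

Since $x$ is a vertex, $|F|\le h_1+h_2+p$. Summing over the blocks $Z$ of both partitions gives $\sum_Z(|Z|-2)\le2p$. Hence at most $6p$ elements lie in blocks of size at least three, and we discard them.

View the blocks as nodes and the elements of $F$ as edges of a bipartite multigraph. The remaining edges form paths and even cycles, in which the $x$-values of adjacent edges sum to $1$.

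Give $e$ the weight $x_e\|c(e)\|_1$. The total weight is at most $p$. Discard one edge from each cycle of weight above $\varepsilon^2$. Then scan each path, and discard the current edge whenever it raises the weight collected since the last cut above $\varepsilon^2$. Now every component has weight at most $\varepsilon^2$, and the total number of discarded edges is $\Delta\le6p+2p/\varepsilon^2$. Each end node of a remaining nonempty path has lost an edge, so there are at most $\Delta$ such paths.

Each component $K$ consists of two alternating matchings $K'$ and $K''$, one of them possibly empty, with

$$x|_K=\theta\mathbf 1_{K'}+(1-\theta)\mathbf 1_{K''},\qquad\theta\ge\tfrac12.$$

If $\theta>1-\varepsilon$, select $K'$, whose cost is at most $c(x|_K)/(1-\varepsilon)$. In every other component, both matchings have a cost vector of $\ell_1$-norm at most $\varepsilon$. Select one matching from each of these components by applying Lemma 3.2 to the partition matroid with classes $\{K',K''\}$.

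Let $I$ consist of the selected matchings and the elements with $x_e=1$. It is independent in both matroids by Lemma 3.1, and $c(I)\le1/(1-\varepsilon)+\varepsilon\le1+3\varepsilon$. Compared with $|x|=r_0$, we lose at most one for each discarded edge and each path, and nothing for a cycle. So $|I|\ge r_0-2\Delta\ge r_0-7p/\varepsilon^2$. □

A component of a branching cannot in general be attached by one arc, since its root has to be reached. Completing a branching thus resembles a directed Steiner tree problem, in which a search would have to remember the nodes where the tree forks. The next lemma shows that it suffices to remember which components have been attached.

**Lemma 3.7** *Let $V_0,\dots,V_g$ be a partition of $V$ with $s\in V_0$, let $t_i\in V_i$ for $i\ge1$, and let $T$ be a spanning arborescence rooted at $s$. Then there are an ordering $i_1,\dots,i_g$ of $1,\dots,g$ and $g$ pairwise arc-disjoint directed paths in $T$ such that the $l$-th path starts in $V_0\cup V_{i_1}\cup\dots\cup V_{i_{l-1}}$ and ends in $t_{i_l}$.*

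*Proof.* We grow arc-disjoint paths $P_1,\dots,P_g$ in $T$ backwards, starting with $P_i$ equal to the single node $t_i$. Let $D$ be the digraph on $\{0,\dots,g\}$ with an arc $(j,i)$ whenever $P_i$ contains a node of $V_j$. We maintain the following property.

$(\ast)$ If an arc of $P_i$ has its head in $V_j$, then $i$ and $j$ lie in the same strong component of $D$.

Suppose that some index is not reachable from $0$ in $D$. Then $D$ has a strong component $C$ with $0\notin C$ that no arc enters. All nodes of the paths $P_i$, $i\in C$, therefore lie in $\bigcup_{j\in C}V_j$.

Choose $i\in C$ such that the first node $v$ of $P_i$ has minimum depth in $T$. Since $v\ne s$, some arc $a$ of $T$ enters $v$. If $a$ belonged to a path $P_{i'}$, then $i'\in C$ by $(\ast)$, and $P_{i'}$ would start at a smaller depth than $v$. So $a$ is unused, and we prepend it to $P_i$. Property $(\ast)$ holds for $a$. It persists for all other arcs, because $D$ only gains arcs.

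Each step uses a new arc of $T$. The process therefore ends, and then every index is reachable from $0$. Order the indices by a search of $D$ from $0$. Each $P_i$ contains a node of an earlier class, and we keep its part from that node to $t_i$. □

---

**Algorithm 2** Budget problem for arborescences

**Input:** A digraph with root $s$, costs $c$, and $\varepsilon$.
**Output:** A spanning arborescence, or failure.

1. Compute a branching $I$ by Lemma 3.6. Let $V_0,\dots,V_g$ be its components and $s,t_1,\dots,t_g$ their roots.
2. Build a network with nodes $X$ and $(X,v,l)$, for $X\subseteq\{1,\dots,g\}$, $v\in V$ and $0\le l<|V|$. Its arcs are
   - $X\to(X,v,0)$ of cost $0$, for $v\in V_0\cup\bigcup_{j\in X}V_j$;
   - $(X,v,l)\to(X,w,l+1)$ of cost $c(a)$, for each arc $a=(v,w)$;
   - $(X,t_i,l)\to X\cup\{i\}$ of cost $0$, for $i\notin X$.
3. Apply Lemma 3.3 to the paths from $\emptyset$ to $\{1,\dots,g\}$. Let $Y$ be the set of original arcs used by the resulting path.
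4. Return a spanning arborescence contained in $I\cup Y$.

---

**Theorem 3.8** *For the spanning arborescences of a rooted digraph, (B) can be solved within $2+\varepsilon$ in time $2^{O(p/\varepsilon^2)}\,\mathrm{poly}$.*

*Proof.* The network of Algorithm 2 is acyclic and has size $2^g\,\mathrm{poly}$ with $g\le7p/\varepsilon^2$. Suppose that $T^\star$ is an arborescence with $c(T^\star)\le1$. The paths of Lemma 3.7 form a path in the network. Its cost is at most $c(T^\star)$, because they are arc-disjoint. So with probability at least $1/2$, Step 3 returns a set $Y$, and any set it returns has $c(Y)\le1+\varepsilon$.

Whenever the network path visits a node $X$, all of $V_0\cup\bigcup_{j\in X}V_j$ is reachable from $s$ in $I\cup Y$. This follows by induction: the next walk starts at a reachable node and ends in some $t_i$, and $I$ leads from $t_i$ to all of $V_i$. Hence Step 4 succeeds, and its output costs at most $2+4\varepsilon$. Rescaling $\varepsilon$ completes the proof. □

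### 3.3. $k$-max Objectives and Symmetric Norms

In this subsection $\alpha=1$ for spanning trees and $\alpha=2$ for arborescences.

**Corollary 3.9** *Let (T) be feasible with optimal value $f^\star$. In time $2^{O(p/\varepsilon^3)}\,\mathrm{poly}$ and with probability at least $1/2$, one can find $S\in\mathcal X$ with $f(S)\le(\alpha+\varepsilon)f^\star$ and*

$$k_i'\text{-}\max_{e\in S}a^i(e)\le\tau_i,\qquad k_i'=\lfloor(\alpha+\varepsilon)(k_i-1)\rfloor+1,\qquad i=1,\dots,p.$$

*If $\varepsilon$ and the number of distinct functions among $a^1,\dots,a^p$ are fixed, polynomial time suffices for every $p$.*

*Proof.* Use the $p$ counting constraints and one further budget for $f$. For the latter try $0$ and the powers of $1+\varepsilon$ from $1$ up to $(1+\varepsilon)f(\mathcal E)$. Apply Theorem 3.5 or 3.8, and keep the solution with the smallest value of $f$.

For the last statement, group the constraints of each cost function by the value $\lfloor\log_{1+\varepsilon}(k_i-1)\rfloor$. Those with $k_i=1$ form a group of their own, and those with $k_i>n$ are void. In each group keep only a constraint with the smallest threshold. This leaves $O(\varepsilon^{-1}\log n)$ constraints and costs the others a further factor of at most $1+\varepsilon$. Finally, rescale $\varepsilon$. □

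For $w\colon\mathcal E\to\mathbb Q_{\ge0}$, let $w[S]\in\mathbb R^{\mathcal E}$ agree with $w$ on $S$ and vanish elsewhere. Let $\sigma_k(S)$ be the sum of its $k$ largest entries. By weak majorization (see [9, Lemma 3.2]), the inequalities $\sigma_k(S')\le\lambda\sigma_k(S)$ for $k=1,\dots,n$ imply $\|w[S']\|\le\lambda\|w[S]\|$ for every monotone symmetric norm.

**Theorem 3.10** *Fix $\varepsilon$. For nonnegative arc costs $w$, one can compute in polynomial time a list of arborescences that has the following property with probability at least $1/2$. For every arborescence $S$ the list contains some $S'$ with*

$$\sigma_k(S')\le(2+\varepsilon)\,\sigma_k(S),\qquad k=1,\dots,n.$$

*In particular, the list then contains a $(2+\varepsilon)$-approximate minimizer of every monotone symmetric norm.*

*Proof.* Fix $S$ and put $\omega=\sigma_1(S)$, which is one of at most $n$ values. If $\omega=0$, use the single budget $w(S')\le0$. Otherwise let $m$ be minimal with $(1+\varepsilon)^m\ge n/\varepsilon$, and define

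$$\theta_j=\omega(1+\varepsilon)^{-j}\quad(0\le j\le m),\qquad G_S(\theta)=\sum_{e\in S}(w(e)-\theta)^+.$$

Let $\beta_j$ be the least number of the form $\varepsilon\omega(1+\varepsilon)^l$, $0\le l\le m$, that is at least $G_S(\theta_j)$. It exists because $G_S(\theta_j)\le n\omega$. The sequence $(\beta_j)$ is nondecreasing, so there are at most $4^{m+1}$ possibilities for it.

We enumerate all choices of $\omega$ and $(\beta_j)$. For each we apply Theorem 3.8 to the $m+1$ budgets $G_{S'}(\theta_j)\le\beta_j$, with enough repetitions that all feasible instances are solved with probability at least $1/2$. Since $m=O(\log n)$ for fixed $\varepsilon$, this takes polynomial time.

Let $S'$ be the output for the choice belonging to $S$. Given $k$, let $\tau$ be the $k$-th largest entry of $w[S]$, so that $\sigma_k(S)=k\tau+G_S(\tau)$. Let $\theta_j$ be the smallest threshold with $\theta_j\ge\tau$. Then

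$$\theta_j\le(1+\varepsilon)\tau+\varepsilon\omega/n,\qquad\beta_j\le(1+\varepsilon)G_S(\tau)+\varepsilon\omega.$$

Since $\omega\le\sigma_k(S)$, it follows that

$$\sigma_k(S')\le k\theta_j+G_{S'}(\theta_j)\le(2+\varepsilon)(k\theta_j+\beta_j)\le(2+\varepsilon)(1+3\varepsilon)\,\sigma_k(S).$$

Rescaling $\varepsilon$ completes the proof. □

### 3.4. General Matroids

Lemmas 3.4 and 3.6 hold for all matroids, whereas the completion steps use the graph. Some structure of this kind is needed for any factor below $2$.

**Theorem 3.11** *Let matroids be given by independence oracles.*

1. *Solving (B) for the bases of a matroid within a factor below $2$ requires $2^{\Omega(p\log p)}$ queries, even for binary costs and $n\le p^2$.*
2. *Fix $\lambda<2$. No algorithm with polynomially many queries finds, with probability at least $1/2$, a common base of two matroids that minimizes a given monotone symmetric norm within the factor $\lambda$. This holds even if one of the two is a partition matroid.*

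*Proof.* 1. Let $\mathcal E$ be the edge set of $K_{m,m}$ with $m\ge2$, and number the nodes $1,\dots,p$, where $p=2m$. Put $c^i(e)=1$ if $e$ is incident with $i$, and $c^i(e)=0$ otherwise. The $m$-element sets with all loads below $2$ are the perfect matchings.

Two perfect matchings share at most $m-2$ edges. Hence removing any collection of them from the bases of the uniform matroid of rank $m$ leaves the bases of a (sparse paving) matroid. Let $M_0$ arise by removing all perfect matchings, and $M_\pi$ by removing all except $\pi$.

The oracles of $M_0$ and $M_\pi$ differ only on the set $\pi$. Choose $\pi$ uniformly at random. An algorithm with $q$ queries can output $\pi$ on $M_\pi$ only if, with the same random bits, it queries or outputs $\pi$ on $M_0$. This has probability at most $(q+1)/m!$. Thus $q\ge m!/2-1$.

2\. Fix an integer $R\ge2$ with $\lambda(1+3/R)<2$, and let $M$ be one of the matroids above. For each edge $e=\{i,i'\}$, put $\ell=R^{2i}+R^{2i'}$, write $e_0=e$, and add new elements $e_1,\dots,e_\ell$ and $\bar e_1,\dots,\bar e_\ell$. Define two matroids:

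- $M_1$ is the direct sum of $M$ and the rank one classes $\{\bar e_j,e_j\}$;
- $M_2$ is the partition matroid with the rank one classes $\{e_{j-1},\bar e_j\}$ and one class of rank $m$ formed by the last elements $e_\ell$ of all chains.

A common base contains either all or none of $e_0,\dots,e_\ell$. So the common bases correspond to the bases of $M$.

Among $e_1,\dots,e_\ell$, give $R^{2i}$ elements the cost $R^{-i}$ and the other $R^{2i'}$ the cost $R^{-i'}$. All remaining costs are zero. Consider the monotone symmetric norm

$$\max_{1\le i\le p}R^{-i}\sigma_{2R^{2i}}.$$

If a base of $M$ has load at least $2$ at some node, its norm is at least $2$. For a perfect matching,

$$\sigma_{2R^{2i}}\le\sum_{l\le i}R^l+R^{2i}R^{-i-1}\le(1+3/R)R^i$$

for all $i$. On $M_\pi$, a $\lambda$-approximation must therefore reveal $\pi$. Each query to $M_1$ needs one query to $M$, so $m!/2-1$ queries are necessary. The ground set has only $2^{O(m)}$ elements, so this number is superpolynomial. □

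## 4. Conclusions and Future Research

For spanning trees and arborescences, the threshold subproblems of [1] can be approximated in time single-exponential in the number of $k$-max objectives, with factors $1+\varepsilon$ and $2+\varepsilon$ in the nonnegative sum objective and in the numbers of outliers. This dependence is small enough to control all order statistics of a fixed number of cost functions in polynomial time, and it gives a constant factor for minimum-norm arborescences.

We do not know whether the factor $2+\varepsilon$ is optimal for arborescences. Theorem 3.11 shows only that an improvement cannot hold for matroid intersection in general. The loss arises because Algorithm 2 takes no credit for arcs of $I$ that the completion makes redundant.

The assignment problem is not covered. Lemma 3.6 applies to it, but a completion needs disjoint augmenting paths, and we have no analogue of Lemma 3.7 for these. Finally, randomness enters only through Lemma 3.3, so a deterministic version of that lemma would derandomize all algorithms of this article.
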